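# Empirical Bayes Vector Autoregression With Many Variables

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study equivariant and empirical Bayes estimation of a vector autoregression with $K$ variables, $p$ lags, $T$ observations and coefficients local to zero. Equivariance refers to rotations of the variables. Let $\lambda_l$ be the share of signal in the variance of the OLS coefficients at lag $l$. When $K=\rho T^\delta$ with $0<\delta<1$, we show that: (i) under a normal prior, the parametric empirical Bayes estimator is asymptotically minimum risk equivariant if and only if $\lambda_1+\dots+\lambda_p\le 1/2$; (ii) above this threshold, no estimator attains the minimum equivariant risk; and (iii) a nonparametric empirical Bayes estimator built from matrix polynomials attains that risk uniformly over a small operator-norm ball, whereas no estimator does so over a large one. Both regimes persist when $K$ is a small multiple of $T$. At the threshold, the effective number of parameters equals the dimension of the rotation group.

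Key Words: Large vector autoregression, equivariant estimation, predetermined regressors, phase transition, free probability

## 1. Introduction

This paper asks when empirical Bayes shrinkage of a large vector autoregression (VAR) is optimal in a frequentist sense. Forecasters have long shrunk VAR coefficients using normal priors whose variances depend on the lag [Doan, Litterman and Sims (1984), Bańbura, Giannone and Reichlin (2010)], and they often estimate those variances from the data [Giannone, Lenza and Primiceri (2015)].

For a single equation, Knox, Stock and Watson (2004), henceforth KSW, give such methods a frequentist foundation. They take as a benchmark the smallest risk, at the true coefficients, of any estimator that respects the permutation symmetry of the likelihood. An empirical Bayes estimator attains this benchmark asymptotically, and the benchmark converges to the Bayes risk under the empirical distribution of the coefficients. Their regressors are orthonormal and, in time series applications, strictly exogenous.

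A VAR differs in two ways. Its regressors are predetermined, which can matter greatly when they are numerous [Mikusheva and Sølvsten (2023)]. Also, its regressors and regressands are the same variables, so a symmetry must act on both. Rotating the variables by an orthogonal matrix $Q$ replaces each coefficient matrix $A_l$ by $QA_lQ'$. We take this group as the counterpart of the permutation group in KSW. The resulting benchmark is the risk of an oracle who knows the true VAR except for the choice of coordinates.

The paper has three main results. The first is an exact boundary for the equivalence of the Bayesian and frequentist problems. Let the coefficients be drawn from a normal prior, let $\lambda_l$ be the Bayes shrinkage factor at lag $l$, and set $\theta=2\sum_l\lambda_l$. If $\theta<1$, the oracle's total advantage over the empirical Bayes estimator, summed over all $pK^2$ coefficients, stays bounded. If $\theta=1$, it is $o(K^2)$. If $\theta>1$, it is of order $K^2$, and no feasible estimator can remove it.

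The second result concerns fixed coefficients. We construct a nonparametric empirical Bayes estimator in which the joint moments of the coefficient matrices take the place of the empirical c.d.f. It is asymptotically uniformly minimum risk equivariant on a small ball. On a large ball no such estimator exists.

Third, these results hold in the VAR itself, against equivariant estimators that may use the entire sample. The threshold is unchanged when $K/T\to0$, and both regimes survive when $K/T$ has a small positive limit.

The earlier results known to us concern problems in which the parameter, up to symmetry, is described by a number or by measures on the line. Besides KSW, these include ridge regression with isotropic regressors [Dicker (2012)] and shrinkage of the spectrum of one matrix [Ledoit and Péché (2011), Bun, Allez, Bouchaud and Potters (2016)]. The closest is Semerjian (2024), who approaches the optimal estimator of one symmetric matrix through polynomials. Recent work optimizes over spectral filters [Lecoiu, Mukherjee and Sur (2026), Lu, Goodhill and Hu (2026)] or estimates the prior under a general design [Fan, Shen, Wang and Wu (2026)], again in a single regression. In a VAR, a number of parameters of order $K^2$ remains after the symmetry is removed. To our knowledge the threshold that results is new.

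Several ideas in the proofs come from elsewhere. The count of invariants in Lemma 1 is the one behind the Hagedorn transition in gauge theory [Sundborg (2000), Aharony et al. (2004)]. Ganassali, Massoulié and Semerjian (2024) and Kunisky, Moore and Wein (2024) analyze likelihood ratios through invariant bases in other problems. The amplification of weak side information in Lemma 3 is a matrix analogue of reconstruction on trees [Kesten and Stigum (1966), Janson and Mossel (2004)]. Lemma 4 adapts a contraction argument of Collins, Guionnet and Maurel-Segala (2009).

Section 2 defines the model and the estimators. Section 3 gives the results for the Gaussian model, and Section 4 extends them to the VAR. Proofs are in the Appendix.

## 2. Risk and Estimators in the Gaussian Model

### 2.1 The Model and Its Nesting

The $K$-vector $Y_t$ obeys

$$Y_t=\sum_{l=1}^pA_lY_{t-l}+\varepsilon_t,\qquad \varepsilon_t\text{ i.i.d. }N(0,I_K),\qquad t=1,\dots,T,\tag{2.1}$$

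with $Y_t=0$ for $t\le0$. The error covariance is known and $p$ is fixed. As in KSW, $K$ is the integer part of $\rho T^\delta$ with $0<\delta\le1$, and $A_l=b_l/\sqrt T$.

Write $b=(b_1,\dots,b_p)$, let $X_t$ stack the $p$ lags, and set $S=T^{-1}\sum_tX_tX_t'$. The OLS estimator is $\hat b=T^{-1/2}\sum_tY_tX_t'S^{-1}$. To ensure that it has moments, we set $\hat b=0$ unless $S\ge I/2$.

If the regressors were orthonormal, $\hat b$ would be sufficient and would satisfy

$$\hat b_l=b_l+Z_l,\qquad l=1,\dots,p,\tag{2.2}$$

where the $K\times K$ matrices $Z_l$ have independent $N(0,1)$ entries. We call (2.2) the Gaussian model and work with it until Section 4.

Let $\|\cdot\|$ be the Frobenius norm and $\|\cdot\|_{op}$ the operator norm. The frequentist risk of an estimator $\tilde b$ is

$$R(b,\tilde b)=K^{-2}E\|\tilde b-b\|^2,\tag{2.3}$$

so that OLS has risk $p$. Uniform results refer to the ball

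$$\mathcal B(M)=\{b:\max_l\|b_l\|_{op}\le M\sqrt K\}.$$

### 2.2 Bayes and Empirical Bayes Estimators

The Bayesian results use the following prior.

**Assumption 1:** For fixed $s_1,\dots,s_p>0$, the $pK^2$ entries of the matrices $b_l/\sqrt{s_l}$ are i.i.d. with a sub-Gaussian distribution $G$ that has mean zero and variance one.

The Bayes risk $r(\tilde b)$ is the prior mean of $R(b,\tilde b)$. Define

$$\lambda_l=\frac{s_l}{1+s_l},\qquad \theta=2\sum_{l=1}^p\lambda_l.\tag{2.4}$$

Let $\hat b^{NB}$ be the posterior mean when $G$ is normal. In the Gaussian model $\hat b^{NB}_l=\lambda_l\hat b_l$, and its Bayes risk is $\sum_l\lambda_l$.

*Parametric empirical Bayes estimator.* Estimating $\lambda_l$ lag by lag gives the James-Stein rule

$$\hat b_l^{PEB}=\left(1-\frac{K^2-2}{\|\hat b_l\|^2}\right)_+\hat b_l.\tag{2.5}$$

*Nonparametric empirical Bayes estimator.* Put $y_l=\hat b_l/\sqrt K$ and $\tau=K^{-1}\mathrm{tr}$. A *word* is a finite product of the matrices $y_l$ and $y_l'$, the empty product being $I$. A *polynomial* is a real linear combination of words. A $p$-tuple $f$ of polynomials defines the estimator $\hat b^f=\sqrt Kf(y)$.

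For a word $w$, let $\partial_lw=\sum\tau(u)\tau(v)$, where the sum runs over all factorizations $w=uy_lv$, and extend $\partial_l$ linearly. The leading part of Stein's (1981) unbiased estimate of the risk of $\hat b^f$ is

$$U(f)=\sum_{l=1}^p\left\{K^{-1}\|f_l(y)-y_l\|^2+2\partial_lf_l-1\right\}.\tag{2.6}$$

Let $\mathcal P_d$ be the set of tuples of degree at most $d$ with coefficients in $[-d,d]$. The estimator $\hat b^{NEB}$ is $\hat b^f$, where $f$ minimizes $U$ over $\mathcal P_d$. This is a convex quadratic program, and we take the solution with the smallest coefficient norm.

**Assumption 2:** $d\to\infty$ and $d/\log K\to0$.

### 2.3 Equivariant Estimators

Write $QbQ'$ for $(Qb_1Q',\dots,Qb_pQ')$, and call the set of these arrays, as $Q$ ranges over the orthogonal group, the *orbit* of $b$. An estimator is *equivariant* if $\tilde b(Q\hat bQ')=Q\tilde b(\hat b)Q'$ for every orthogonal $Q$. All the estimators above are equivariant. The minimum equivariant risk and its prior mean are

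$$R^*(b)=\inf_{\tilde b\text{ equivariant}}R(b,\tilde b),\qquad r^*=ER^*(b).\tag{2.7}$$

An equivariant estimator has constant risk on each orbit, and the posterior mean under the uniform prior on an orbit is equivariant. Hence $R^*(b)$ is the Bayes risk for the uniform prior on the orbit of $b$.

Equivariance under relabeling of the variables alone would be too weak a requirement. An oracle can recover the labels of a Gaussian matrix from a noisy copy at any fixed signal-to-noise ratio [Wu, Xu and Yu (2022)].

## 3. Efficiency Results in the Gaussian Model

### 3.1 The Threshold for the Parametric Estimator

**Theorem 1:** Let Assumption 1 hold.

(a) If $G$ is normal, then

$$0\le r(\hat b^{PEB})-r^*=\begin{cases}O(K^{-2}),&\theta<1,\\ O(K^{-1}\sqrt{\log K}),&\theta=1.\end{cases}$$

(b) If $\theta>1$, then for every $G$ we have $r(\hat b^{PEB})\to\sum_l\lambda_l$, while

$$\limsup r^*\le\sum_l\lambda_l-\kappa,\qquad \kappa=\frac{(1-\theta^{-1/2})^8}{16}\sum_l\lambda_l(1-\lambda_l)>0.$$

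If $G$ is normal, then $\liminf\inf_{\tilde b}[r(\tilde b)-r^*]\ge\kappa$, where the infimum is over all estimators.

(c) For every $b$, $K$ and $p$, $R^*(b)\le5+\log(1+\|b\|^2/K^2)$.

Thus, under the normal prior, $\hat b^{PEB}$ is asymptotically minimum risk equivariant if and only if $\theta\le1$. Because $R(b,\hat b^{PEB})-R^*(b)$ is nonnegative, part (a) also holds in prior probability for the frequentist risk. Below the threshold, knowing the roots of the VAR, the singular values of its coefficients and every other rotation-invariant feature is worth only a bounded number of parameters.

The constant in part (b) is not sharp. Part (c) shows that the gap can be most of the risk: with $s_l=s$, the Bayes risk grows linearly in $p$, while $r^*\le5+\log(1+ps)$.

The threshold has a simple reading. The Bayes estimator has $K^2\sum_l\lambda_l$ degrees of freedom, and the orthogonal group has dimension $K(K-1)/2$. To first order, $\theta\le1$ says that the first number does not exceed the second. With one lag, it says that the limit of the $F$ statistic for $b=0$ is at most 2.

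### 3.2 Uniform Results for the Nonparametric Estimator

**Theorem 2:** Let Assumption 2 hold.

(a) For every $M$, $\ \sup_{b\in\mathcal B(M)}\big|R(b,\hat b^{NEB})-\min_{f\in\mathcal P_d}R(b,\hat b^f)\big|\to0$.

(b) If $M\le1/(100p)$, then $\sup_{b\in\mathcal B(M)}[R(b,\hat b^{NEB})-R^*(b)]\to0$.

(c) If $M>2/\sqrt{2p-1}$, then $\liminf\inf_{\tilde b}\sup_{b\in\mathcal B(M)}[R(b,\tilde b)-R^*(b)]>0$, where the infimum is over all estimators.

By part (a), $\hat b^{NEB}$ asymptotically does at least as well as lag-by-lag linear shrinkage, polynomial shrinkage of singular values, and polynomial rules that use one lag to estimate another. Part (b) is the analogue of Theorem 2(b) in KSW. Their result allows a ball of any radius. Part (c) shows that a restriction on the radius is unavoidable here. We have not located the critical radius between the two bounds.

### 3.3 The Link Between the Two Risks

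Suppose that the normalized trace of every word in $b_l/\sqrt K$ and their transposes converges. The limits $\mu$ are the moments of operators $a_1,\dots,a_p$ in an algebra with a trace $\tau$, and they play the role of the limiting empirical c.d.f.

By Voiculescu (1991), the moments of $(b,Z)/\sqrt K$ then converge to those of $(a,z)$, where $z$ is a free circular family that is free from $a$. Writing $\|u\|_2^2=\tau(u^*u)$, define

$$r_\mu=\inf_f\sum_l\|a_l-f_l(a+z)\|_2^2,\tag{3.1}$$

the infimum being over tuples of polynomials. This is the risk of the conditional expectation of $a$ given $a+z$, and so is the Bayes risk for the "prior" $\mu$. The counterpart of the score in the KSW estimator is the conjugate variable of Voiculescu (1998).

**Theorem 3:** Let $b\in\mathcal B(M)$ have limiting moments $\mu$, and let Assumption 2 hold. Then $\limsup R(b,\hat b^{NEB})\le r_\mu$. If $M\le1/(100p)$, then $R^*(b)\to r_\mu$.

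Under Assumption 1, $r_\mu=\sum_l\lambda_l$. Theorem 1 therefore says that, for normal coefficients, the identity between the limiting equivariant risk and the Bayes risk holds exactly up to $\theta=1$. It fails beyond that point for every $G$. We do not know whether it holds all the way up to $\theta=1$ when $G$ is not normal.

The proofs also explain the failure. Under the normal prior, the mutual information between the data and the orbit of $b$ is at most $\log[4/(1-\theta)]$ when $\theta<1$ (Lemma 1). It is of order $K^2$ when $\theta>1$ (apply Theorem 1(b) and Lemma 2 at a slightly smaller signal level). Above the threshold the oracle can partly recover the coordinate system, and can then use the individual coefficients that it knows.

## 4. Results With Predetermined Regressors

We now return to (2.1). An estimator may be any function of $Y_1,\dots,Y_T$. It is equivariant if replacing each $Y_t$ by $QY_t$ replaces $\tilde b$ by $Q\tilde bQ'$. The quantities $R$, $r$, $R^*$ and $r^*$ now refer to this experiment. The posterior mean $\hat b^{NB}$ is the ridge estimator with penalty $1/s_l$ on $b_l$.

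**Theorem 4:** Consider the VAR (2.1).

(a) If $\delta<1$, then Theorems 1(b), 2 and 3 hold as stated. Under Assumption 1 with $G$ normal, $r(\hat b^{PEB})-r^*\to0$ if and only if $\theta\le1$.

(b) Let $\delta=1$, let Assumption 1 hold with $G$ normal, and let $\theta\ne1$. There is $\rho_0>0$, depending on $s_1,\dots,s_p$, such that for $0<\rho<\rho_0$:

(i) if $\theta<1$, then $0\le r(\hat b^{NB})-r^*=O(K^{-2})$;

(ii) if $\theta>1$, then $\liminf\inf_{\tilde b}[r(\tilde b)-r^*]>0$.

In part (b), the feedback does not vanish and $S$ does not approach the identity. Even so, the oracle's total advantage in (i) is bounded. The two regimes meet at $\theta=1$ as $\rho\to0$. The exact boundary for a fixed $\rho>0$ remains open.

## Appendix

**Definitions and Notation:** Unless stated otherwise, $C$ is a constant that depends only on $p$, $M$, $G$ and the $s_l$. Let $\bar s=\max_ls_l$.

A letter $\alpha$ is one of the $2p$ symbols $l$ and $l'$. For matrices, $x_{l'}=x_l'$. For scalars, $\nu_{l'}=\nu_l$, and $\nu_w=\nu_{\alpha_1}\cdots\nu_{\alpha_n}$ when $w=\alpha_1\cdots\alpha_n$.

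When $G$ is normal, put $b^\circ=QbQ'$, where $Q$ is uniform on the orthogonal group and independent of everything else. Given $b^\circ$, the array $b$ is uniform on its orbit. Hence

$$K^2[r(\hat b^{NB})-r^*]=E\|E(b\mid\text{data},b^\circ)-E(b\mid\text{data})\|^2.\tag{A.1}$$

For $c>0$ define

$$\theta(c)=2\sum_l\frac{cs_l}{1+cs_l},\qquad \mathcal I(c)=I(b^\circ;\sqrt c\,b+Z),$$

where $I(\cdot\,;\cdot)$ is mutual information. We use the identity of Guo, Shamai and Verdú (2005): if $\beta$ has a finite second moment and $Z$ is independent standard normal noise, then

$$I(\beta;\sqrt t\beta+Z)=\tfrac12\int_0^tE\|\beta-E(\beta\mid\sqrt u\beta+Z)\|^2\,du.\tag{A.2}$$

**Lemma 1:** Let $G$ be normal, $0<c_0\le c$ and $\theta(c_0)<1$. Then for every $K$,

$$\mathcal I(c)\le\log\frac4{1-\theta(c_0)}+\frac{pK^2}4\left(\frac c{c_0}-1\right)^2.$$

*Proof:* For a fixed array $\beta$, let $P_\beta$ be the law of $Q\beta Q'+Z$. Let $\pi_c$ be the law of $\sqrt c\,b$, let $P^0$ be the law of $\sqrt{c_0}\,b+Z$, and put $\chi(\beta)=\int(dP_\beta/dP^0)^2dP^0$. Then

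$$\mathcal I(c)\le\int\mathrm{KL}(P_\beta\|P^0)\,d\pi_c\le\int\log\chi\,d\pi_c\le\mathrm{KL}(\pi_c\|\pi_{c_0})+\log\int\chi\,d\pi_{c_0}.\tag{A.3}$$

The first step holds because the true marginal minimizes the average divergence. The other two follow from Jensen's inequality. With $a=c/c_0-1$, the first term on the right equals $pK^2[a-\log(1+a)]/2$, which is at most $pK^2a^2/4$.

For the second term, let $\nu_l=c_0s_l/(1+c_0s_l)$. Standardize $\sqrt{c_0}\,b$ and $\sqrt{c_0}\,b+Z$ to standard normal arrays $u$ and $v$. By Mehler's formula, their joint density relative to the product of the marginals is

$$\sum_{n}\prod_l\nu_l^{n_l/2}\sum_i\phi_{n,i}(u)\phi_{n,i}(v).$$

Here $n=(n_1,\dots,n_p)$, and $\{\phi_{n,i}\}$ is any orthonormal basis of the Hermite polynomials of degree $n_l$ in the $l$th matrix.

Averaging over rotations of $u$ projects each Hermite space onto its invariant subspace. If that subspace has dimension $D_n$, then

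$$\int\chi\,d\pi_{c_0}=\sum_nD_n\prod_l\nu_l^{n_l}.\tag{A.4}$$

Taking leading terms identifies $D_n$ with the dimension of the invariant homogeneous polynomials of multidegree $n$. By Procesi (1976), the polynomials invariant under simultaneous orthogonal conjugation are spanned by products of traces of words in the matrices and their transposes.

A trace depends on a word only through its class under cyclic shifts. So (A.4) is at most $\prod_w(1-\nu_w)^{-1}$, the product being over cyclic classes of nonempty words.

Each class is a power of a unique primitive class. Also, every word factors uniquely into a nonincreasing product of Lyndon words, which represent the primitive classes. This gives $\prod_{w\text{ primitive}}(1-\nu_w^k)^{-1}=(1-2\sum_l\nu_l^k)^{-1}$ for each $k\ge1$. Since $2\sum_l\nu_l^k\le2^{1-k}$,

$$\int\chi\,d\pi_{c_0}\le\prod_{k\ge1}\Big(1-2\sum_l\nu_l^k\Big)^{-1}\le\frac1{1-\theta(c_0)}\prod_{j\ge1}(1-2^{-j})^{-1}\le\frac4{1-\theta(c_0)}.\qquad\blacksquare$$

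**Lemma 2:** Let $G$ be normal. Let $D$ be data, with $(b,D)$ independent of $Q$, such that $b$ given $D$ is normal with covariance $\Gamma\le\bar sI$. Put $B_t=\sqrt t\,b+\tilde Z$, where $\tilde Z$ is new standard normal noise. Then for every $t>0$,

$$\gamma:=E\|E(b\mid D,b^\circ)-E(b\mid D)\|^2\le2(\bar s+1/t)\,I(b^\circ;D,B_t).$$

*Proof:* Let $\Gamma^\circ=E[\mathrm{Cov}(b\mid D,b^\circ)\mid D]$. Then $\Gamma^\circ\le\Gamma$ and $\gamma=E\,\mathrm{tr}(\Gamma-\Gamma^\circ)$.

The minimum mean squared error given $(D,B_u)$ equals $E\,\mathrm{tr}\,\Gamma(I+u\Gamma)^{-1}$. Given $(D,b^\circ,B_u)$ it is at most $E\,\mathrm{tr}\,\Gamma^\circ(I+u\Gamma^\circ)^{-1}$, which is attained by a linear update of $E(b\mid D,b^\circ)$.

The ordered eigenvalues of $\Gamma$ dominate those of $\Gamma^\circ$, and $x/(1+ux)$ has slope at least $(1+u\bar s)^{-2}$ on $[0,\bar s]$. So the two errors differ by at least $\gamma(1+u\bar s)^{-2}$. By the chain rule and (A.2),

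$$I(b^\circ;D,B_t)\ge I(b^\circ;B_t\mid D)=I(b;B_t\mid D)-I(b;B_t\mid D,b^\circ)\ge\frac{\gamma t}{2(1+t\bar s)}.\qquad\blacksquare$$

**Lemma 3:** Let Assumption 1 hold with $\theta>1$, and let $\kappa'<\kappa$. There are $\eta_0>0$ and equivariant rules $\Psi_b$, indexed by $K$ and $b$, with the following property. Suppose that $\hat b=b+Z+\Delta$, where $Z$ is standard normal and independent of $b$, and $\Pr(\max_l\|\Delta_l\|_{op}\le\eta_0\sqrt K)\to1$. Then

$$\limsup K^{-2}E\|\Psi_b(\hat b)-b\|^2\le\sum_l\lambda_l-\kappa'.$$

*Proof:* The construction uses constants $h$, $\epsilon$, $n$ and $\eta_0$, chosen in that order and fixed as $K\to\infty$. Take $\Delta=0$ until Step 5.

*Step 1: Candidates.* Draw a new standard normal array $\tilde Z$ and split the data, as in Rasines and Young (2023), into

$$\hat b^{(1)}=\hat b+h\tilde Z,\qquad \hat b^{(2)}=\hat b-\tilde Z/h.$$

These are independent given $b$. Put

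$$x_l=\frac{b_l}{\sqrt{Ks_l}},\qquad y_l=\frac{\hat b^{(1)}_l}{\sqrt{K(s_l+1+h^2)}},\qquad q_l=\sqrt{\frac{s_l}{s_l+1+h^2}}.$$

Then $y_l=q_lx_l+(1-q_l^2)^{1/2}z_l$, where $z_l$ has independent $N(0,1/K)$ entries. Take $h$ small enough that $\vartheta=\sum_\alpha q_\alpha^2>1$, and set $B=2(1-\vartheta^{-1/2})^{-2}$.

Define polynomials $P_w$ by $P_\emptyset=I$, $P_\alpha(x)=x_\alpha$, and

$$P_{\alpha\beta w}(x)=x_\alpha P_{\beta w}(x)-1(\beta=\alpha')P_w(x).$$

For a $K\times K$ matrix $V$, put

$$\mathcal K(V)=\vartheta^{-n}\sum_{|w|=n}q_wP_w(y)\,V\,P_w(x)',$$

$$\beta_l(V)=\sqrt{Ks_l}\left[q_ly_l+\frac{1-q_l^2}{B^4}\,\mathcal K(V)x_l\mathcal K(V)'\right].\tag{A.5}$$

The matrix $V$ is a guess at the rotation that aligns $b$ with the data. The correct value is $I$.

*Step 2: A weakly correlated guess suffices.* Let $V=I+g/\sqrt\epsilon$, where $g$ has new independent $N(0,1/K)$ entries.

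The normalized trace of any word in $x_l,z_l,g$ and their transposes converges in probability to the number of noncrossing pairings that match each letter with its transpose [Voiculescu (1991), Dykema (1993)]. These are the moments of a free circular family. In this step we use the same symbols for that family, with $*$ for transposition.

We use the Wick products $W(\xi_1\cdots\xi_k)$, where the $\xi_i$ lie in the linear span of the family and its adjoints. They have the following properties [Biane and Speicher (1998, Section 5.3)].

- (W1) $W$ is a linear isometry from tensors to $L^2(\tau)$, tensors of different orders are orthogonal, and $W(\xi_1\cdots\xi_k)^*=W(\xi_k^*\cdots\xi_1^*)$.
- (W2) $W(\xi_1\cdots\xi_k)W(\zeta_1\cdots\zeta_m)=W(\xi_1\cdots\xi_k\zeta_1\cdots\zeta_m)+\tau(\xi_k\zeta_1)W(\xi_1\cdots\xi_{k-1})W(\zeta_2\cdots\zeta_m)$.
- (W3) For a tensor $\Xi$ of order $k$, $\|W(\Xi)\|_{op}\le(k+1)\|\Xi\|$.

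By (W2), $P_w(x)=W(x_{\alpha_1}\cdots x_{\alpha_n})$, and likewise for $y$. Since $\tau(y_\alpha x_\alpha^*)=q_\alpha$, repeated use of (W2) gives

$$N:=\mathcal K(1)=\sum_{k=0}^n\vartheta^{-k}\sum_{|w|=k}q_wW(y_{\alpha_1}\cdots y_{\alpha_k}x^*_{\alpha_k}\cdots x^*_{\alpha_1}).\tag{A.6}$$

The tensors in the inner sum are orthonormal, so the $k$th term has $L^2$ norm $\vartheta^{-k/2}$. By (W3),

$$\|N\|_{op}\le\sum_{k\ge0}(2k+1)\vartheta^{-k/2}\le B\quad\text{for all }n.$$

Because $g$ is orthogonal to the letters of $x$ and $y$, no contractions occur in $\mathcal K(g)$. It is a Wick product of order $2n+1$ with $L^2$ norm $\vartheta^{-n/2}$, so

$$\|\mathcal K(V)-N\|_{op}\le(2n+2)\vartheta^{-n/2}\epsilon^{-1/2}.\tag{A.7}$$

These two bounds are where $\vartheta>1$ is used.

Let $e_l=x_l-q_ly_l$, which is orthogonal to every $y_\alpha$. By (W2) and (A.6), every tensor in $e_lN$ begins with $e_l$, and the only one of order one is $e_l$ itself. Every tensor in $Nx_l$, other than $x_l$, begins with some $y_\alpha$. Therefore

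$$\tau(e_l^*Nx_lN^*)=\langle e_lN,Nx_l\rangle=\langle e_l,x_l\rangle=1-q_l^2.$$

Also $\|e_l\|_2^2=1-q_l^2$ and $\|Nx_lN^*\|_2\le B^2$. Expanding the square and using (A.7), we find that $K^{-2}\|\beta(V)-b\|^2$ converges in probability to a constant that is at most $L_h+o_n(1)$, where

$$L_h=\sum_ls_l\left[(1-q_l^2)-(1-q_l^2)^2/B^4\right].$$

Choose $n$ so that this constant is less than $L_h+\epsilon$. Note that $L_h\to\sum_l\lambda_l-\kappa$ as $h\to0$.

*Step 3: Random search finds such a guess.* Call $V$ good if $\|V\|_{op}\le1+3/\sqrt\epsilon$ and $\|\beta(V)-b\|^2\le K^2(L_h+\epsilon)$. Let $\mu_1$ and $\mu_0$ be the laws of $I+g/\sqrt\epsilon$ and $g/\sqrt\epsilon$.

By Step 2, with probability tending to one over $(b,\hat b^{(1)})$, the good set has $\mu_1$-measure at least $1/2$. Under $\mu_1$, $\log(d\mu_1/d\mu_0)$ is $N(\epsilon K^2/2,\epsilon K^2)$. So for large $K$ the good set then has $\mu_0$-measure at least $\frac14e^{-2\epsilon K^2/3}$.

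Draw $\lceil e^{\epsilon K^2}\rceil$ matrices $V_j$ independently from $\mu_0$, and keep those with $\|V_j\|_{op}\le1+3/\sqrt\epsilon$. With probability tending to one, one of them is good. Let $\beta^j$ be the projection of $\beta(V_j)$ onto the Frobenius ball of radius $\|b\|$ about zero. Projection does not increase the loss.

*Step 4: Selection.* Report the $\beta^j$ closest to $\hat b^{(2)}$, or zero if no $V_j$ was kept. The loss is always at most $4\|b\|^2$, and when the list is nonempty it is at most

$$\min_j\|\beta^j-b\|^2+4\max_j|\langle\hat b^{(2)}-b,\beta^j\rangle|.\tag{A.8}$$

The noise $\hat b^{(2)}-b$ is independent of the list. By the maximal inequality for normal variables, the second term has mean at most $CK^2\sqrt{\epsilon(1+h^{-2})}$ for large $K$.

Since $\|b\|^2/K^2$ is uniformly integrable, the limit superior of the Bayes risk is at most $L_h+\epsilon+C\sqrt{\epsilon(1+h^{-2})}$. Choosing $h$ and then $\epsilon$ small makes this strictly less than $\sum_l\lambda_l-\kappa'$.

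*Step 5: Perturbation and equivariance.* With probability tending to one, $b$, $Z$ and $\tilde Z$ have operator norms at most $C\sqrt K$. Each retained $\beta(V_j)/\sqrt K$ is then a fixed polynomial in matrices of bounded operator norm.

Adding $\Delta$ therefore moves every $\beta^j$, and $\hat b^{(2)}$, by at most $C_1\eta_0K$ in Frobenius norm, where $C_1$ also depends on $(h,\epsilon,n)$. This adds at most $C_2\eta_0K^2$ to (A.8), with $C_2$ of the same kind. Choose $\eta_0$ small enough to preserve the bound in Step 4.

Finally, hold $b$ fixed and replace $(\hat b,\tilde Z,V_j)$ by $(Q\hat bQ',Q\tilde ZQ',QV_j)$. Then $\mathcal K(V_j)$ becomes $Q\mathcal K(V_j)$, so the output is conjugated by $Q$. The law of $(\tilde Z,V_j)$ is unchanged. The mean $\Psi_b$ of the output over these auxiliary draws is thus equivariant, and by convexity its risk is no larger. $\blacksquare$

**Lemma 4:** In the Gaussian model, let $b\in\mathcal B(M)$ with $40pM(2+M)<1$. Every subsequence has a further subsequence along which

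$$\lim R^*(b)=\inf_f\lim R(b,\hat b^f),$$

the infimum being over fixed tuples of polynomials.

*Proof:* Use the uniform prior on the orbit. Put $x=QbQ'/\sqrt K$, $y=x+Z/\sqrt K$ and $f_l^*=E(x_l\mid y)$. Then $\|f_l^*\|_{op}\le M$.

Pass to a subsequence along which the inner products $\langle u,v\rangle=E\tau(u'v)$ converge for all words in $(x,y)$ and all the $f_l^*$. The limits define a Hilbert space. Write $m(w)=\langle I,w\rangle$.

A word with $n$ letters from $x$ and $k$ letters from $y$ has limiting norm at most $\omega(w)=M^n(2+M)^k$, because $\|Z_l\|_{op}/\sqrt K\to2$ with all moments. The normalized trace of such a word has the same law as when $Q=I$, so its variance tends to zero by the Gaussian Poincaré inequality.

Given $y$, the matrix $Q$ has density proportional to $\exp\{K\sum_l\mathrm{tr}(y_l'x_l)\}$. Let $E_{ij}$, $i<j$, be the skew-symmetric matrix with $1$ in position $(i,j)$ and $-1$ in position $(j,i)$. Along $Q\mapsto e^{tE_{ij}}Q$, the derivative of $x_\alpha$ is $E_{ij}x_\alpha-x_\alpha E_{ij}$. Direct calculation gives

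$$\sum_{i<j}\mathrm{tr}(E_{ij}'UE_{ij}V)=\mathrm{tr}\,U\,\mathrm{tr}\,V-\mathrm{tr}(UV'),\qquad \sum_{i<j}\mathrm{tr}(E_{ij}'U)\,\mathrm{tr}(E_{ij}V)=\mathrm{tr}\,U(V-V').$$

Let $F$ be $f_l^*$ or a word in $y$, and let $P$ be a product of $F'$ and letters from $x$ and $y$. Integrate $\mathrm{tr}(E_{ij}'P)$ by parts along this flow, sum over $i<j$, and divide by $K^2$. The result is

$$E\sum_{P=P_1x_\beta P_2}\left[\tau(P_1)\tau(x_\beta P_2)-\tau(P_1x_\beta)\tau(P_2)\right]+E\tau(PJ)=O(1/K),\tag{A.9}$$

where $J=\sum_\alpha(x_\alpha y_\alpha'-y_\alpha'x_\alpha)$.

Write a word that contains a letter from $x$ as $w=w_1x_\alpha u$, where $u$ is a word in $y$, and take $P=uF'w_1x_\alpha$. The traces in (A.9) that do not contain $F$ concentrate. In the limit,

$$\begin{aligned}\langle F,w\rangle={}&\langle F,w_1u\rangle m(x_\alpha)+\langle F,w_1x_\alpha Ju\rangle\\&+\sum_{w_1=v_1x_\beta v_2}\left[\langle F,v_1u\rangle m(x_\beta v_2x_\alpha)-\langle F,v_1x_\beta u\rangle m(v_2x_\alpha)\right].\end{aligned}\tag{A.10}$$

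This identity is linear and continuous in $F$. It therefore holds when $F$ is the residual from projecting $f_l^*$ onto the closed span of the words in $y$ in the limiting space.

For that $F$, let $a_n$ be the supremum of $|\langle F,w\rangle|/\omega(w)$ over words with $n$ letters from $x$. Then $a_0=0$ and $a_n\le\|F\|$. As $J$ has $4p$ terms, (A.10) yields

$$a_n\le2\sum_{k=1}^{n-1}a_k+4pM(2+M)a_{n+1}.$$

Hence $a^*=\sup_n5^{-n}a_n$ satisfies $a^*\le[\frac12+20pM(2+M)]a^*$, which forces $a^*=0$.

In particular $\|F\|^2=\langle F,f_l^*\rangle=\langle F,x_l\rangle=0$. So each $f_l^*$ is a limit of polynomials in $y$. Since $\sqrt Kf^*$ attains $R^*(b)$, and each $\hat b^f$ is equivariant, the lemma follows. $\blacksquare$

**Lemma 5:** Consider the VAR (2.1) and fix $M$. Put $\eta=C_0\sqrt{K/T}$ and $c=1+\eta$, for a suitable constant $C_0$, and suppose that $\eta\le1/2$. There are a stopped sample $D$ and an array $H$ with the following properties.

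(i) For every $b$, $H$ is $N(cb,cI)$ and is sufficient in an experiment that contains $D$. Under the normal prior, $b$ given $D$ is normal with covariance at most $\bar sI$.

(ii) Uniformly over $\mathcal B(M)$, outside an event of probability $Ce^{-K}$, $D$ is the entire sample and

$$\|\hat b-b-Z\|_{op}\le C\sqrt{\eta K},\qquad Z=(H-cb)/\sqrt c.$$

*Proof:* Let $S_t=T^{-1}\sum_{u\le t}X_uX_u'$, let $t^*$ be the largest $t\le T$ with $S_t\le cI$, and put $D=(Y_1,\dots,Y_{t^*})$. The event $\{t\le t^*\}$ is determined by $Y_1,\dots,Y_{t-1}$. Thus the log likelihood of $D$ is a concave quadratic in $b$, which gives the claim about the posterior.

Add the artificial observation $Y^+=b(cI-S_{t^*})^{1/2}+\Xi$, where $\Xi$ is a new $K\times pK$ standard normal matrix. The likelihood ratio of $(D,Y^+)$ against $b=0$ is $\exp\{\langle b,H\rangle-c\|b\|^2/2\}$, where

$$H=T^{-1/2}\sum_{t\le t^*}Y_tX_t'+Y^+(cI-S_{t^*})^{1/2}.$$

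This ratio has mean one under $b=0$ for every $b$. So $H$ is $N(0,cI)$ when $b=0$, and $N(cb,cI)$ in general. This proves (i).

For (ii), let $S^0$ be defined like $S$ with $\varepsilon_t$ in place of $Y_t$, taking $\varepsilon_t=0$ for $t\le0$. For a unit vector $v$, $Tv'S^0v$ is the squared norm of a normal vector whose covariance has operator norm at most $p$ and trace between $T-p$ and $T$. Bernstein's inequality and a $1/4$-net of $9^{pK}$ points give $\|S^0-I\|_{op}\le C\sqrt{K/T}$ outside an event of probability $Ce^{-K}$.

Let $\mathbf Y$ and $\mathbf E$ be the $K\times T$ matrices of observations and errors. By (2.1),

$$\|\mathbf Y-\mathbf E\|_{op}\le pM\sqrt{K/T}\,\|\mathbf Y\|_{op}.$$

Also $\|\mathbf E\|_{op}\le3\sqrt T$ outside an event of probability $e^{-T/2}$. For $C_0$ large, these bounds give $\|S-I\|_{op}\le\eta$. On that event $t^*=T$, and

$$(\hat b-b)S=\sqrt c\,Z-\Xi(cI-S)^{1/2}.$$

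Since $Z$ and $\Xi$ have operator norms at most $C\sqrt K$ outside an event of probability $Ce^{-K}$, (ii) follows. $\blacksquare$

### Proof of Theorem 1

*Part (a):* The first inequality holds because $\hat b^{PEB}$ is equivariant. The usual James-Stein calculation gives $r(\hat b^{PEB})\le\sum_l\lambda_l+2p/K^2$.

Apply Lemma 2 with $D=\hat b$. By sufficiency, $I(b^\circ;\hat b,B_t)=\mathcal I(1+t)$. So by (A.1),

$$K^2\Big[\sum_l\lambda_l-r^*\Big]\le2(\bar s+1/t)\,\mathcal I(1+t).\tag{A.11}$$

If $\theta<1$, fix $t$ with $\theta(1+t)<1$. Lemma 1 with $c_0=c=1+t$ bounds the right side by a constant.

If $\theta=1$, take $c=1+t$ and $c_0=1-t$, so that $1-\theta(c_0)\ge t/C$ for small $t$. The right side is then at most $C[K^2t+t^{-1}\log(1/t)]$. Take $t=\sqrt{\log K}/K$.

*Part (b):* The shrinkage factors in (2.5) converge in probability to $\lambda_l$. The normalized losses are uniformly integrable, so $r(\hat b^{PEB})\to\sum_l\lambda_l$.

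Since $R^*(b)\le R(b,\Psi_b)$, Lemma 3 with $\Delta=0$ and $\kappa'\uparrow\kappa$ gives the bound on $r^*$. When $G$ is normal, every estimator has Bayes risk at least $\sum_l\lambda_l$.

*Part (c):* The integrand in (A.2) is nonincreasing, so $K^2R^*(b)\le2I(Q;QbQ'+Z)$ for fixed $b$.

For $\epsilon\le1$, the orthogonal group has an $\epsilon$-net in operator norm with at most $(3/\epsilon)^{K^2}$ points. The net point nearest to $Q$ determines $QbQ'$ to within $2\epsilon\|b\|$. By the chain rule and (A.2),

$$I(Q;QbQ'+Z)\le K^2\log(3/\epsilon)+2\epsilon^2\|b\|^2.$$

Take $\epsilon^{-2}=4(1+\|b\|^2/K^2)$ and use $1+\log36<5$. $\blacksquare$

### Proof of Theorem 2

*Part (a):* Let $L(f)=K^{-2}\|\hat b^f-b\|^2$. In the divergence of a word with respect to $y_l$, a factorization $uy_lv$ contributes $\mathrm{tr}\,u\,\mathrm{tr}\,v$, and a factorization $uy_l'v$ contributes $\mathrm{tr}(uv')$.

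We have $E\|Z_l/\sqrt K\|_{op}^{4d}\le C^d$ for $d\le K$. Stein's identity therefore gives $|EU(f)-EL(f)|\le C^d/K$, uniformly over $\mathcal P_d$ and $\mathcal B(M)$.

Both $U(f)$ and $L(f)$ are linear combinations of a fixed list of at most $C^d$ terms, with coefficients bounded by $C^d$. Each term is a product of at most two normalized traces of words in $b/\sqrt K$ and $y$, of total length at most $2d$. By the Gaussian Poincaré inequality, each has variance at most $C^d/K^2$. Hence

$$E\sup_{f\in\mathcal P_d}|U(f)-EL(f)|+E\sup_{f\in\mathcal P_d}|L(f)-EL(f)|\le C^d/K\to0,\tag{A.12}$$

which proves (a).

*Part (b):* The bound $M\le1/(100p)$ implies the condition of Lemma 4. Each fixed $f$ eventually belongs to $\mathcal P_d$. So, for any sequence $b\in\mathcal B(M)$, part (a) and Lemma 4 show that every subsequence has a further subsequence along which $R(b,\hat b^{NEB})-R^*(b)\to0$.

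*Part (c):* Use the normal prior with $s_l=s$, where $1/(2p-1)<s<M^2/4$. Then $\theta>1$ and $\Pr(b\in\mathcal B(M))\to1$.

Projecting an estimator onto the convex set $\mathcal B(M)$ does not increase its risk on that set. After projection, the complement of $\mathcal B(M)$ contributes $o(1)$ to the Bayes risk. The supremum in (c) is therefore at least $r(\tilde b)-r^*-o(1)$, and Theorem 1(b) applies. $\blacksquare$

### Proof of Theorem 3

For fixed $f$, the convergence of moments stated in Section 3.3 gives $R(b,\hat b^f)\to\sum_l\|a_l-f_l(a+z)\|_2^2$. The first claim follows from Theorem 2(a), and the second from Lemma 4. $\blacksquare$

### Proof of Theorem 4

Under Assumption 1, $b\in\mathcal B(M)$ outside an event of probability $Ce^{-K}$ when $M$ is large, so Lemma 5 applies.

The event $\{t^*=T\}$ is determined by $D$. On it, posterior means given $D$ and given the entire sample coincide, whether or not we also condition on $b^\circ$. Their norms have fourth moments $O(K^4)$. Replacing the sample by $D$ thus changes each minimum Bayes risk used below by $O(e^{-K/2})$.

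When $G$ is normal, Lemmas 2 and 5(i) then give, for every estimator $\tilde b$ and every $t>0$,

$$r(\tilde b)\ge\sum_l\frac{s_l}{1+cs_l}-O(e^{-K/2})\ge\sum_l\lambda_l-p\eta-O(e^{-K/2}),\tag{A.13}$$

$$r(\hat b^{NB})-r^*\le2K^{-2}(\bar s+1/t)\,\mathcal I(c+t)+O(e^{-K/2}).\tag{A.14}$$

*Part (a):* Now $\eta$ is bounded by a negative power of $K$. By Lemma 5(ii), replacing $\hat b$ by $b+Z$ changes the normalized loss of $\hat b^{PEB}$ by $o_p(1)$. It changes $U(f)$ and $L(f)$ by at most $C^d\sqrt\eta\to0$, uniformly over $\mathcal P_d$, outside an event of probability $Ce^{-K}$.

That event contributes nothing in the limit. Indeed $\|\hat b-b\|^2\le\|b\|^2+2\|\mathbf E\|^2$ always, so the losses have second moments at most $K^{Cd}$. Hence $r(\hat b^{PEB})\to\sum_l\lambda_l$, and Theorem 2(a) and the first claim of Theorem 3 hold in the VAR.

The OLS estimator is equivariant, so $\Psi_b(\hat b)$ is too. Lemmas 3 and 5(ii) and (A.13) give Theorem 1(b), and Theorem 2(c) follows as before.

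If $\theta\le1$, apply Lemma 1 to (A.14) with $c_0=1-t$ and $t$ fixed and small. This gives $\limsup[r(\hat b^{NB})-r^*]\le Ct$. Let $t\to0$ and use (A.13) to conclude that $r(\hat b^{PEB})-r^*\to0$.

Finally, apply Lemma 5(i) to the uniform prior on an orbit. It shows that $R^*(b)$ in the VAR is at least $c^{-1}$ times the value of $R^*(\sqrt c\,b)$ in the Gaussian model, less $o(1)$. If $M\le1/(100p)$, Lemma 4 applies to $\sqrt c\,b$ for large $K$. For fixed $f$, the risks at $\sqrt c\,b$ and at $b$ differ by $o(1)$. So the conclusion of Lemma 4 holds in the VAR, and Theorem 2(b) and the second claim of Theorem 3 follow.

*Part (b):* Here $\eta\le C_0\sqrt\rho$. If $\theta<1$, choose $\rho_0$ and $t$ so that $\theta(1+C_0\sqrt{\rho_0}+t)<1$. Lemma 1 and (A.14) give (i).

If $\theta>1$, take $\kappa'=\kappa/2$ in Lemma 3. Choose $\rho_0$ so small that the bound in Lemma 5(ii) is at most $\eta_0\sqrt K$ and that $p\eta\le\kappa/4$. Then $\limsup r^*\le\sum_l\lambda_l-\kappa/2$, and (A.13) gives (ii). $\blacksquare$
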